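# ON AN INTEGRAL TEST FOR BLACKWELL'S MINIMAX THEOREM AND THE COMPOUND DECISION METHOD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Blackwell (1956a) gave a strategy under which, in repeated plays of a game with a vector loss, the distance $\delta_n$ of the average loss from a suitable set tends to 0. For finitely many actions, losses with finite variances and a compact, possibly nonconvex set, Fabian and Hannan (1997) proved that $n\delta_n^2=o(\log^{1+t}n)$ for every positive $t$. Under the same assumptions we obtain an integral test. Second moments of the game supply a scale $\tau$ and a real number $d\ge1$ such that $\sqrt n\,\delta_n<\tau\varphi_n$ eventually, uniformly in the opponent's strategy, whenever $\varphi_n\ge 1$ is nondecreasing and $\sum n^{-1}\varphi_n^de^{-\varphi_n^2/2}$ converges. The test is exact in the worst case: for every $\tau$ and $d$ there is a game in the plane, with these constants, in which no strategy keeps below a boundary whose series diverges. We also prove a nonasymptotic maximal inequality, characterize the sequences $b_n$ for which $b_n\delta_n^2\to0$ in all such games, and extend the upper bounds to the compound decision problem with estimated actions and losses.

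*Key words and phrases:* Almost uniform convergence, approachability, Bessel dimension, law of the iterated logarithm, sequence-compound statistical methods, upper and lower classes, vector loss.

## 1. Introduction

Blackwell (1956a) shows that, in a sequence of plays of a game with a vector loss, the statistician can drive the average loss to any set $S$ with a certain separation property, called here property BL. Blackwell (1956b) derives from this a method whose average loss is asymptotically at most the Bayes risk against the relative frequencies of nature's actions. Fabian and Hannan (1997), cited below as FH, give rates for both results, assuming only that the losses have finite variances. Their main result, Theorem 2.4, states that the distance $\delta_n$ of the average loss from $S$ satisfies $E\delta_n^2=O(1/n)$, with an explicit bound, and that $b_n\delta_n^2\to0$ almost uniformly if $n^{-2}b_n$ is nonincreasing and summable.

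Other results are surveyed by Perchet (2014). For general sets, his Corollary 1.1, based on Mertens, Sorin and Zamir (2015), bounds $\mathrm P\{\sup_{m\ge n}\delta_m\ge\varepsilon\}$ by a multiple of $1/(n\varepsilon^2)$. For convex sets and bounded losses, his Corollary 1.5 gives an exponential bound, which yields the order $(n^{-1}\log\log n)^{1/2}$ but not the best constant. Perchet and Mannor (2013) study games in which the expected distance has the faster order $1/n$.

This paper determines the worst-case almost sure rate in the full generality of FH. Let $V$ bound the second moment of a loss about the current closest point of $S$, let $\tau^2>0$ bound its variance in the direction pointing away from $S$, and set $d=1\vee(V/\tau^2)$. (Definition 2.1 may give smaller constants.) We prove that, under Blackwell's strategy, $\sqrt n\,\delta_n<\tau\varphi_n$ eventually, uniformly in nature's strategy, for every nondecreasing sequence $\varphi_n\ge1$ with

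$$\sum_n n^{-1}\varphi_n^d\,e^{-\varphi_n^2/2}<\infty. \tag{1}$$

In particular, for every positive $\varepsilon$, eventually

$$n\delta_n^2<\tau^2\,[\,2\log\log n+(d+2+\varepsilon)\log\log\log n\,]. \tag{2}$$

Conversely, for every $\tau>0$ and every real $d\ge1$ we construct a game with these constants in which, against every strategy of the statistician, nature forces infinitely many crossings of each such boundary that violates (1). The losses in this game are two-dimensional and $S$ is a point. Thus the correct exponent need not be an integer and is not bounded by the dimension of the loss. Exactness refers to the class of games with given $\tau$ and $d$; a particular game may permit faster convergence.

Test (1) follows from a maximal inequality which has two further consequences. It identifies all sequences $b_n$ for which the conclusion of FH holds in every game. It also shows that the last time at which $\delta_n\ge\varepsilon$ has expectation $O(\varepsilon^{-2})$, while the bound $1/(n\varepsilon^2)$ does not give a finite expectation.

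For sums of independent, identically distributed, standardized $d$-dimensional vectors, (1) is the classical test; see Feller (1946) and Dierickx and Einmahl (2018) for the case of finite variance. For Bessel processes see Motoo (1959) and Shiga and Watanabe (1973). That the ratio of total to radial variance acts as a Bessel dimension is known for Markov chains with zero drift. Building on the work of Lamperti, Georgiou, Menshikov, Mijatović and Wade (2016) show this for recurrence, and Georgiou, Mijatović and Wade (2018) for weak convergence. Our process is controlled by an opponent and satisfies only a recursive inequality, so we argue directly.

Several of the tools have known sources. Exponential supermartingales built from a norm are used by Pinelis (1994). Families of such martingales are used for boundary crossing by Robbins and Siegmund (1970) and Sasai, Miyabe and Takemura (2019). Truncation at two levels goes back to Feller (1946), and our maximal inequality is of the type of Fuk and Nagaev (1971).

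Section 2 contains the upper bounds, Section 3 treats the compound problem, and Section 4 gives the example and the lower bounds.

**Notation.** The symbols $\vee$ and $\wedge$ stand for maximum and minimum, $a_+=a\vee0$, and $\chi$ is an indicator. Vectors are columns, a prime on a vector or matrix denotes transposition, $(\cdot,\cdot)$ is the inner product and $e_i$ is the $i$th unit vector. Sequences and tuples are written in brackets $\langle\ \rangle$. The first element of an empty set of times is $\infty$. In proofs, $K$ denotes a positive constant whose value may change between occurrences.

## 2. An Integral Test for the Speed of Convergence

**Definition 2.1.** A *game* $M$ is an $I$ by $J$ matrix of probability measures $m(i,j)$ with finite second moments, concentrated on a closed convex set $\mathcal X\subset R^k$. If nature $\mathfrak N$ takes action $i$ and the statistician $\mathfrak S$ takes action $j$, the loss $X$ has distribution $m(i,j)$. The expectations $l(i,j)$ form the matrix $L$. The sets of randomized actions of $\mathfrak N$ and $\mathfrak S$ are $P$ and $Q$.

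A nonempty compact set $S\subset\mathcal X$ has *property BL* if there are Borel functions $\pi:\mathcal X\to S$ and $\rho:\mathcal X\to Q$ such that $\pi(x)$ is a point of $S$ closest to $x$ and

$$(x-\pi(x),\ p'L\rho(x)-\pi(x))\le0\quad\text{for all }x\in\mathcal X,\ p\in P.$$

Fix such $\pi$ and $\rho$. Let $u(x)$ be the unit vector in the direction of $x-\pi(x)$, with $u(x)=0$ on $S$. With $X$ distributed according to $e_i'M\rho(x)$, define the following functions of $x$ and $i$:

$$\mu=-E(u(x),X-\pi(x)),\qquad s=E\big[(u(x),X-\pi(x))^2\big],\qquad t=E\|X-\pi(x)\|^2 .$$

Set $V=\sup_{x,i}t$. A pair $\langle\tau,d\rangle$ with $\tau>0$ and $d\ge1$ is *admissible*, with constant $A\ge1$, if for all $x$ and $i$

$$\mu\ge0,\qquad t\le A\tau^2,\qquad D:=\tau^2-s+A\tau\mu\ge0,\qquad t\le d\tau^2+AD. \tag{3}$$

Given $\tau$, let $\nu$ be the sum over $i$ and $j$ of the distributions of $(\|X\|+\max_{y\in S}\|y\|)/\tau$ under $m(i,j)$, and set

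$$\gamma(r)=\frac1r+\int y^2\Big(\frac yr\wedge\frac ry\Big)\,d\nu(y),\qquad r>0. \tag{4}$$

**Remark 2.2.** Admissible pairs always exist, so (3) places no restriction on the game. The first inequality in (3) is property BL. The constants of FH are the diameter $c$ of $\mathcal X$ and

$$\sigma^2=\sup_{p,q}\int\|X-p'Lq\|^2d(p'Mq),\qquad C=\sup_{x,p}\|p'L\rho(x)-\pi(x)\|,$$

and we have $V\le c^2\wedge(\sigma^2+C^2)<\infty$. The variance $s-\mu^2$ in the direction $u(x)$ is at most $\sigma^2$. We claim that

$$\langle\tau,\ 1\vee(V/\tau^2)\rangle\ \text{ is admissible if }\tau>0\text{ and }\tau^2\ge\sup_{x,i}(s-\mu^2). \tag{5}$$

Indeed, take $A=d$. Then $t\le d\tau^2$ and $\mu\le\sqrt V\le A\tau$, so that $D\ge\mu(A\tau-\mu)\ge0$. In particular, $\langle\sigma,1+C^2/\sigma^2\rangle$ is admissible if $\sigma>0$.

Condition (3) can give better pairs than (5). It permits a larger $s$ where the drift toward $S$ is positive, and a larger $t$ where $s$ is below $\tau^2$; see Remark 3.3.

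By summing geometric series in (4), we obtain, for $r\ge1$ and $a>1$,

$$\sum_{j=0}^\infty\gamma(ra^j)\le\frac a{a-1}\Big(1+2\int y^2d\nu\Big)<\infty. \tag{6}$$

**Definition 2.3.** In a *sequence of plays* of $M$, the information available after $n$ plays is a $\sigma$-algebra $\mathbf F_n$, nondecreasing in $n$. Strategies $f=\langle f_n\rangle$ of $\mathfrak N$ and $g=\langle g_n\rangle$ of $\mathfrak S$ consist of $\mathbf F_n$ measurable functions into $P$ and $Q$. Under the probability $\mathrm P=\mathrm P_{f,g}$ and given $\mathbf F_n$, the actions $i_{n+1}$ and $j_{n+1}$ are independent with distributions $f_n$ and $g_n$. Given also these actions, $X_{n+1}$ has distribution $m(i_{n+1},j_{n+1})$. The actions and the loss in play $n$ are $\mathbf F_n$ measurable.

The average of $X_1,\dots,X_n$ is $\bar X_n$, and its distance from $S$ is $\delta_n$. A strategy $g$ is BL($S$) if $g_n=\rho(\bar X_n)$ for all $n\ge0$, where $\bar X_0$ is an $\mathbf F_0$ measurable point of $S$.

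For a given $g$, a relation depending on $n$ holds *eventually, a.u.* (almost uniformly) if

$$\lim_{N\to\infty}\ \sup_f\ \mathrm P_{f,g}\{\text{the relation fails for some }n\ge N\}=0 .$$

Nonnegative variables $z_n$ tend to 0 a.u. if, for every positive $\varepsilon$, $z_n<\varepsilon$ eventually, a.u.

A *boundary* is a nondecreasing sequence of numbers $\varphi_n\ge1$. A sequence of positive numbers $b_n$, not necessarily monotone, is *weakly norming* if

$$\sum_j\exp(-\varepsilon/\bar b_j)<\infty\ \text{ for every }\varepsilon>0,\qquad\text{where }\ \bar b_j=\max_{2^j\le n<2^{j+1}}\frac{b_n}n. \tag{7}$$

**Theorem 2.4.** *Let $S$ have property BL in a game $M$, let $g$ be a BL($S$) strategy and let $\langle\tau,d\rangle$ be admissible with constant $A$. There is a number $K$, depending only on $d$ and $A$, such that, for all $\mathfrak N$-strategies, all $n\ge1$ and all $\varphi\ge1$,*

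$$E\delta_n^2\le V/n \tag{8}$$

*and*

$$\mathrm P\Big\{\max_{n\le m\le2n}\sqrt m\,\delta_m\ge\tau\varphi\Big\}\le K\Big[\varphi^de^{-\varphi^2/2}+\varphi^{-2}\gamma(\varphi\sqrt n)\Big]. \tag{9}$$

*Moreover:*

(i) *If a boundary $\langle\varphi_n\rangle$ satisfies* (1), *then $\sqrt n\,\delta_n<\tau\varphi_n$ eventually, a.u.*

(ii) *If $\langle b_n\rangle$ is weakly norming, then $b_n\delta_n^2\to0$ a.u.*

(iii) *If $0<\varepsilon\le\tau$ and $N_\varepsilon=\sup\{n\ge1;\ \delta_n\ge\varepsilon\}$, with $\sup\emptyset=0$, then $EN_\varepsilon\le K(1+\int y^2d\nu)\,\tau^2/\varepsilon^2$ for all $\mathfrak N$-strategies.*

Inequality (8) comes from the usual argument (see Perchet (2014, Corollary 1.1)) and is included because Section 4 shows that it is attained. We prove (9) in a form that will also serve in Section 3.

**Lemma 2.5.** *Let $Z_n$ and $\Delta_n$ be $\mathbf F_n$ measurable random vectors in $R^k$ with*

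$$Z_0=0,\qquad\|Z_{n+1}\|\le\|Z_n+\Delta_{n+1}\|. \tag{10}$$

*Set $u_n=Z_n/\|Z_n\|$, with $u_n=0$ if $Z_n=0$. Suppose that, for every $n$, the conditional expectations $\mu$, $s$, $t$ of $-(u_n,\Delta_{n+1})$, $(u_n,\Delta_{n+1})^2$, $\|\Delta_{n+1}\|^2$, given $\mathbf F_n$, satisfy* (3) *with $\tau=1$. Suppose also that $\nu$ is a finite measure on $[0,\infty)$ with a finite second moment such that $E(h(\|\Delta_{n+1}\|)|\mathbf F_n)\le\int h\,d\nu$ for all $n$ and all nondecreasing $h\ge0$. Then, for $n\ge1$ and $\varphi\ge1$, the probability*

$$\mathrm P\{\|Z_m\|\ge\varphi\sqrt m\ \text{ for some }m\text{ with }n\le m\le2n\}$$

*is at most the right-hand side of* (9), *with $K$ depending only on $d$ and $A$.*

**Proof.** All constants in this proof depend only on $d$ and $A$. Let $T(r)$ be the first $m\ge1$ with $\|\Delta_m\|>r$. For $\lambda>0$ set

$$\Gamma(\lambda)=\lambda^2\gamma(1/\lambda)=\lambda^3+\int\big[(\lambda y)^3\wedge(\lambda y)\big]\,d\nu(y).$$

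The function $\Gamma$ is increasing and $\Gamma(v\lambda)\le v^3\Gamma(\lambda)$ for $v\ge1$. By the assumption on $\nu$,

$$\mathrm P(\lambda\|\Delta_{m+1}\|>1\,|\,\mathbf F_m)\le\Gamma(\lambda),\qquad E\big(\|\lambda\Delta_{m+1}\|^6\chi\{\lambda\|\Delta_{m+1}\|\le1\}\,\big|\,\mathbf F_m\big)\le\Gamma(\lambda). \tag{11}$$

*An exponential supermartingale.* Set $\alpha=(d-1)/2$, $a=2d+2A^2$ and

$$H(z)=w^{-\alpha}e^w,\qquad w=\sqrt{a^2+\|z\|^2}.$$

The function $H$ increases with $\|z\|$, $\log H$ has Lipschitz constant at most 1, and

$$H(z)\ge(a+r)^{-\alpha}e^r\quad\text{if }\|z\|\ge r\ge0. \tag{12}$$

The gradient of $H$ is $Hh_1z$ and its Hessian is $H\cdot(h_1\mathrm{Id}+h_2zz'/w^2)$, where

$$h_1=\frac1w-\frac\alpha{w^2},\qquad h_2=1-\frac dw+\frac{\alpha(\alpha+2)}{w^2}.$$

Since $w\ge2d$ and $\alpha(\alpha+2)\le d^2$, we have $1/(2w)\le h_1\le1/w$ and $1/2\le h_2\le1$.

Along any line traversed at unit speed, the first three derivatives of $w$, and hence of $\log H$, are bounded by a constant. The third derivative of $H$ is therefore at most $KH$ in absolute value. It follows that, for all $z$ and $y$,

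$$H(z+y)\chi\{\|y\|\le1\}\le H(z)\Big[1+h_1(z,y)+\frac{h_1\|y\|^2+h_2(z,y)^2/w^2}2+K(\|y\|^3\wedge\|y\|)\Big]. \tag{13}$$

For $\|y\|\le1$ this is Taylor's formula. For $\|y\|>1$ the bracket is positive if $K\ge1$, because $h_1\|z\|\le1$.

Apply (13) with $z=\lambda Z_m$ and $y=\lambda\Delta_{m+1}$, and set $b=h_2\|z\|^2/w^2$. The conditional expectation of the linear and quadratic terms in the bracket is

$$\Lambda=-\lambda h_1\|z\|\mu+\frac{\lambda^2}2(h_1t+bs).$$

We shall show that

$$\Lambda\le\lambda^2/2+A^2\lambda^3. \tag{14}$$

Recall that $\mu\ge0$ and $s\le t\le A$. If $\lambda A>1$, then $\Lambda\le A\lambda^2\le A^2\lambda^3$. If $b<Ah_1$, then $h_1t+bs\le(A+A^2)/a\le1$. In both cases (14) holds.

It remains to consider $\lambda A\le1$ and $b\ge Ah_1$. From $b=h_2(1-a^2/w^2)$ and $d=2\alpha+1$ we obtain

$$dh_1+b=1+\frac{\alpha(1-\alpha)-a^2h_2}{w^2}\le1 .$$

By (3), $s=1+A\mu-D$ and $t\le d+AD$ with $D\ge0$. Hence

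$$h_1t+bs\le dh_1+b+Ab\mu-D(b-Ah_1)\le1+Ab\mu .$$

Finally $b\le\|z\|/w\le2h_1\|z\|$, so $\lambda^2Ab\mu/2\le\lambda h_1\|z\|\mu$. This proves (14).

By (10), (13) and (14) there is a constant $K_0$ such that, for every $\lambda>0$,

$$W_m^\lambda=H(\lambda Z_m)\,\chi\{T(1/\lambda)>m\}\,\exp\{-m\lambda^2/2-K_0m\Gamma(\lambda)\}$$

is a nonnegative supermartingale with initial value $H(0)$.

*Large increments.* Fix $n$ and $\varphi$. Let $\zeta$ be the first $m\ge n$ with $\|Z_m\|\ge\varphi\sqrt m$, and set

$$\varepsilon=n\Gamma\Big(\frac1{\varphi\sqrt n}\Big)=\varphi^{-2}\gamma(\varphi\sqrt n),\qquad T_1=T(\sqrt n/\varphi),\qquad T_2=T(\varphi\sqrt n).$$

We have to bound $\mathrm P\{\zeta\le2n\}$. By (11),

$$\mathrm P\{T_2\le2n\}\le2\varepsilon. \tag{15}$$

For $G(z)=(1+\|z\|^2)^3$, Taylor's formula gives

$$G(z+y)\le G(z)\Big[1+\frac{6(z,y)}{1+\|z\|^2}+K\|y\|^2\Big]+K\|y\|^6 .$$

The bracket is nonnegative for all $y$ if $K\ge3$. Thus the inequality remains true when its left-hand side and its last term are both multiplied by $\chi\{\|y\|\le\varphi\}$. Set $G_m=G(Z_m/\sqrt n)\chi\{T_2>m\}$. Using (10), (11), $\mu\ge0$ and $t\le A$, we obtain, for a constant $K_1$,

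$$E(G_{m+1}|\mathbf F_m)\le(1+K_1/n)G_m+K_1\varphi^6\varepsilon/n .$$

Consequently $G_m^*=(1+K_1/n)^{-m}(G_m+\varphi^6\varepsilon)$ is a nonnegative supermartingale with $G_0^*=1+\varphi^6\varepsilon$. On $\{\zeta\le2n<T_2\}$ we have $G^*_\zeta\ge e^{-2K_1}\varphi^6$, and the maximal inequality gives

$$\mathrm P\{\zeta\le2n<T_2\}\le K(\varphi^{-6}+\varepsilon).$$

Together with (15), this proves the lemma if $\varphi^6\varepsilon\ge1$. From now on assume $\varphi^6\varepsilon<1$, so that

$$n\Gamma(\varphi/\sqrt n)\le\varphi^6\varepsilon<1. \tag{16}$$

*Intermediate increments.* Since $G(z+y)\le K(G(z)+\|y\|^6)$, we have

$$G_m^*\le K\big[G_{m-1}^*+n^{-3}\|\Delta_m\|^6\chi\{\|\Delta_m\|\le\varphi\sqrt n\}\big].$$

Use this, (11), (16) and $EG^*_{m-1}\le2$ to obtain

$$E\big(G^*_{T_1}\chi\{T_1\le2n\}\big)\le\sum_{m=1}^{2n}E\big(G_m^*\chi\{\|\Delta_m\|>\sqrt n/\varphi\}\big)\le K\varphi^6\varepsilon .$$

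The maximal inequality, applied to $G^*$ from time $T_1$ on, now gives

$$\mathrm P\{T_1\le\zeta\le2n<T_2\}\le K\varepsilon. \tag{17}$$

*Small increments.* Suppose $\zeta\le2n$ and $\zeta<T_1$. Set $v=\sqrt{\zeta/n}\in[1,\sqrt2]$ and $\ell=1\vee\lfloor\varphi/v\rfloor$. Then $\ell$ is an integer in $[1,\varphi]$ and $|\varphi-\ell v|\le\sqrt2$. For $\lambda=\ell/\sqrt n$ we have $T(1/\lambda)\ge T_1>\zeta$ and, by (16), $\zeta\Gamma(\lambda)\le2$. Thus, by (12),

$$W_\zeta^\lambda\ge(a+2\varphi^2)^{-\alpha}\exp\Big\{\frac{\varphi^2}2-\frac{(\varphi-\ell v)^2}2-2K_0\Big\}\ge K^{-1}\varphi^{1-d}e^{\varphi^2/2}.$$

There are at most $\varphi$ possible values of $\ell$. Applying the maximal inequality to each of the corresponding supermartingales, we obtain

$$\mathrm P\{\zeta\le2n,\ \zeta<T_1\}\le K\varphi^de^{-\varphi^2/2}. \tag{18}$$

The events in (15), (17) and (18) cover $\{\zeta\le2n\}$, and the lemma follows.

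**Proof of Theorem 2.4.** Set

$$Z_n=n(\bar X_n-\pi(\bar X_n))/\tau,\qquad\Delta_{n+1}=(X_{n+1}-\pi(\bar X_n))/\tau .$$

Then $\|Z_n\|=n\delta_n/\tau$. Since $\pi(\bar X_n)\in S$, we have $\delta_{n+1}\le\|\bar X_{n+1}-\pi(\bar X_n)\|$, which gives (10). No convexity is needed.

The conditional moments in Lemma 2.5 are the averages over $i$, with weights $f_n$, of $\mu/\tau$, $s/\tau^2$ and $t/\tau^2$ at $x=\bar X_n$. The inequalities (3) are linear in these moments and so are preserved by averaging. The measure $\nu$ of Definition 2.1 has the property required in the lemma. This proves (9). Squaring (10) and using $\mu\ge0$ gives $E\|Z_{n+1}\|^2\le E\|Z_n\|^2+V/\tau^2$, and (8) follows.

Since $\Gamma$ is increasing, $\varphi^{-2}\gamma(\varphi\sqrt n)\le\gamma(\sqrt n)$ for $\varphi\ge1$. By (6), the last term in (9) is therefore summable over $n=2^j$, however $\varphi\ge1$ is chosen for each $j$.

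If a boundary satisfies (1), then $\varphi_n\to\infty$ and $\varphi_n^de^{-\varphi_n^2/2}$ is eventually nonincreasing. By Cauchy condensation, it is summable over $n=2^j$. Apply (9) with $n=2^j$ and $\varphi=\varphi_{2^j}$. The resulting bounds are summable and do not depend on $f$, which proves (i).

If (7) holds, then $\bar b_j\to0$. For $2^j\le m<2^{j+1}$, the inequality $b_m\delta_m^2\ge\varepsilon$ implies $\sqrt m\,\delta_m\ge(\varepsilon/\bar b_j)^{1/2}$. For large $j$, apply (9) with $n=2^j$ and $\varphi^2=\varepsilon/(\tau^2\bar b_j)$. As $\varphi^de^{-\varphi^2/2}\le Ke^{-\varphi^2/4}$, the bounds are again summable, and (ii) follows.

For (iii), set $\psi_j=2^{j/2}\varepsilon/\tau$ and let $j_0$ be the first $j\ge0$ with $\psi_j\ge1$. By (9) with $n=2^j$ and $\varphi=\psi_j$,

$$EN_\varepsilon\le2^{j_0}+\sum_{j\ge j_0}2^{j+1}\mathrm P\Big\{\max_{2^j\le m\le2^{j+1}}\delta_m\ge\varepsilon\Big\}\le\frac{2\tau^2}{\varepsilon^2}\Big[1+K\sum_{j\ge j_0}\big(\psi_j^{d+2}e^{-\psi_j^2/2}+\gamma(2^j\varepsilon/\tau)\big)\Big].$$

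The first terms of the last series have a sum bounded in terms of $d$ alone. The second terms are handled by (6), because $2^{j_0}\varepsilon/\tau\ge1$. This completes the proof.

**Remark 2.6.** Theorem 2.4 contains the theorem of FH. Their bound for $nE\delta_n^2$ is at least $c^2\wedge(\sigma^2+C^2)$, hence at least $V$. If $\xi_n=n^{-2}b_n$ is nonincreasing and summable, then $\bar b_j\le2^{j+1}\xi_{2^j}$ is summable, and (7) holds because $e^{-\varepsilon/x}\le x/\varepsilon$.

Condition (7) also holds for every $b_n=o(n/\log\log n)$, since then $\bar b_j=o(1/\log j)$. It has the form of the criterion of Prokhorov (1959) for the strong law of large numbers. Assertion (iii) is an analogue of the theorem of Hsu and Robbins (1947). Relation (2) follows from (i), the terms of (1) then being of order $[n\log n\,(\log\log n)^{1+\varepsilon/2}]^{-1}$.

## 3. The Compound Statistical Problem

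**Assumption 3.1.** Let $M$ be a game with a one-dimensional loss and with all $l(i,j)\ge0$. The Bayes risk and the target set of Blackwell (1956b) are

$$\beta(p)=\min_{q\in Q}p'Lq,\qquad B=\{\langle p,x\rangle;\ p\in P,\ 0\le x\le\beta(p)\}.$$

Following FH, we fix $\kappa>0$ and give $R^I\times R$ the Euclidean norm defined by $\|\langle u,y\rangle\|_\kappa^2=\kappa^2\|u\|^2+y^2$.

After play $n$, $\mathfrak S$ observes $\mathbf F_n$ measurable estimates $U_n$ of $e_{i_n}$ and $Y_n$ of $X_n$. Given $\mathbf F_{n-1}$ and the actions $i_n=i$, $j_n=j$, the triple $\langle X_n,U_n,Y_n\rangle$ has a distribution that depends only on $i$ and $j$. Under this distribution, for a number $\omega\ge0$,

$$EU=e_i,\qquad EY=l(i,j),\qquad E\|\langle U-e_i,Y-X\rangle\|_\kappa^2\le\omega^2 .$$

Let $\tilde M$ be the game with loss $\langle U,Y\rangle$. The set $B$ is compact and convex, and against each $p$ a Bayes action puts the expected loss of $\tilde M$ in $B$. Hence $B$ has property BL (Blackwell (1956a, Theorem 3 and its proof)). We assume that $g$ is a BL($B$) strategy for $\tilde M$. The symbols $\delta_n$, $V$ and the admissible pair $\langle\tau,d\rangle$ refer to $\tilde M$.

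Let $p_n$ be the average of $e_{i_1},\dots,e_{i_n}$ and let $\eta_n=(\bar X_n-\beta(p_n))_+$ be the excess of the true average loss over the Bayes risk. Let $K_\eta$ be the Lipschitz constant of $\langle p,x\rangle\mapsto(x-\beta(p))_+$ on $P\times R$.

**Theorem 3.2.** *Under Assumption* 3.1, *for all $\mathfrak N$-strategies and all $n$,*

$$E\eta_n^2\le K_\eta^2(\sqrt V+\omega)^2/n .$$

*For every boundary satisfying* (1),

$$\sqrt n\,\eta_n<K_\eta(\tau+\omega)\varphi_n\quad\text{eventually, a.u.} \tag{19}$$

*For every weakly norming sequence, $b_n\eta_n^2\to0$ a.u. The last time at which $\eta_n\ge\varepsilon$ has expectation $O(\varepsilon^{-2})$ as $\varepsilon\to0$, uniformly in the $\mathfrak N$-strategy.*

**Proof.** Let $R_n=\sum_{m=1}^n\langle U_m-e_{i_m},Y_m-X_m\rangle$. The function $(x-\beta(p))_+$ vanishes on $B$, so

$$\eta_n\le K_\eta(\delta_n+\|R_n\|_\kappa/n). \tag{20}$$

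The sequence $R_n$ is a martingale with $E\|R_n\|_\kappa^2\le n\omega^2$. The first assertion follows from (8) and the Minkowski inequality.

If $\omega=0$, then $R_n=0$. Otherwise $Z_n=R_n/\omega$ and its increments satisfy the hypotheses of Lemma 2.5, with $\mu=0$ and $s\le t\le1$. For $\nu$ we take the sum of the $IJ$ conditional distributions of the norm of an increment.

By (20), inequality (9) therefore holds with $\delta_m$ replaced by $\eta_m$, $\tau$ by $K_\eta(\tau+\omega)$, and $\nu$ by the sum of the two measures involved. Assertions (i) to (iii) of Theorem 2.4 were derived from (9) and the properties of $\gamma$ alone, so they carry over.

**Remark 3.3. A special case.** Let $I=J=2$ and let the loss be $\chi\{i\ne j\}$ plus an error with mean 0 and variance $v$. Suppose $\mathfrak S$ is told the actions and the losses, so that $\omega=0$ and the losses of $\tilde M$ lie in $P\times R$. Cases 3 and 4 of the example in FH have $v=.16$ and $v=0$.

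Here $B$ is a triangle, and we use the function $\rho$ of FH, Section 4.1. For $x\notin B$, it is nonrandomized if $\pi(x)$ is a point of a sloping side other than the apex, and equals $\langle1/2,1/2\rangle$ if $\pi(x)$ is interior to the base. We claim that

$$\tau^2=v+\frac14,\qquad d=1+\frac{2\kappa^2}{1+4v}$$

give an admissible pair.

Given $i$, only the last component of the loss is random, so $s-\mu^2\le\tau^2$ and $D\ge0$ for large $A$. If $\pi(x)$ is the apex, then $t=v+1/4+\kappa^2/2=d\tau^2$. In all other cases $D\ge1/4$ for large $A$: on $B$ we have $s=0$, for the sloping sides $s-\mu^2\le v$, and for the base $\mu=1/2$. In these cases $t\le AD$ once $A\ge4V$, and the claim follows.

Thus (19) holds with these constants. The value of $d$ is determined by the apex alone and is smaller than the value given by (5).

## 4. An Example

### 4.1. The game

Fix a real number $d\ge1$. We describe a game $M_d$ in the plane with $S=\{0\}$ and $\tau=1$. Any other value of $\tau$ is obtained by multiplying the losses by $\tau$.

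If $d=1$, let $\mathcal X$ be the first coordinate axis and let the loss be $e_1$ or $-e_1$ with equal probabilities, whatever the actions.

If $d>1$, let $\mathcal X=R^2$ and choose an integer $N\ge3$ so large that $\alpha=\tan(\pi/N)$ satisfies $(d-2)^2\alpha^2<4(d-1)$. For $h=1,\dots,N$, let $c_h$ be the unit vector at angle $2\pi h/N$ and let $c_h^\perp$ be its rotation by a right angle. The statistician has the $2N$ actions $j=\langle h,\pm\rangle$. Set

$$a_j=c_h\pm\alpha c_h^\perp,\qquad A_j=a_jc_h',\qquad\Sigma_j=\mathrm{Id}+\frac{d-2}2(A_j+A_j').$$

In the basis $c_h,c_h^\perp$,

$$\Sigma_j=\begin{bmatrix}d-1&\pm(d-2)\alpha/2\\ \pm(d-2)\alpha/2&1\end{bmatrix},$$

so $\Sigma_j$ is positive definite with trace $d$.

Nature has four actions, identified with the vectors $v\in\{\pm e_1,\pm e_2\}$. Choose $\varepsilon_0>0$ so small that, with $l=\varepsilon_0A_jv$, all the matrices $\Sigma_j-ll'$ are positive definite. Let the loss be $X=l+(\Sigma_j-ll')^{1/2}\Theta$, where $\Theta$ is uniform on $\{-1,1\}^2$. The loss takes finitely many values. If the actions are $v$ and $q\in Q$, then, with $A(q)=\sum_jq_jA_j$ and for every unit vector $u$,

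$$EX=\varepsilon_0A(q)v,\qquad E\|X\|^2=d,\qquad E\big[(u,X)^2\big]=1+(d-2)\,u'A(q)u. \tag{21}$$

The segments joining $c_h-\alpha c_h^\perp$ to $c_h+\alpha c_h^\perp$ are the sides of a regular polygon around 0. For $x\ne0$, the ray in the direction $x^\perp$ meets one of these sides. Take the first such $h$, and let $\rho(x)$ be the distribution $q$ on the two actions $\langle h,\pm\rangle$ for which $\sum q_ja_j$ is the point of intersection. Then $x'A(\rho(x))=0$. Choose $\rho(0)$ arbitrarily.

By (21), $S$ has property BL, with $\mu=0$ and $t=d$ everywhere and $s=1$ for $x\ne0$. The same is true if $d=1$. Thus $V=d$, and $\langle1,d\rangle$ is the admissible pair given by (5).

By (21), $\mathfrak S$ can lower the second moment in a direction $u$ only by allowing $\mathfrak N$ a proportional drift in that direction. The next lemma shows that this exchange does not help $\mathfrak S$.

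### 4.2. Crossing a boundary

**Lemma 4.1.** *Let $d\ge1$ and let $\xi_n$ be nonnegative $\mathbf F_n$ measurable variables with $\xi_0=0$. Write $\Delta=\xi_{n+1}-\xi_n$. Suppose that, for a constant $K_2$ and all $n$,*

$$|\Delta|\le K_2(1+\sqrt{\xi_n}),\qquad r_n:=E(\Delta|\mathbf F_n)-d\ge0,\qquad E(\Delta^2|\mathbf F_n)\ge4\xi_n-K_2\sqrt{\xi_n}\,(1+r_n). \tag{22}$$

*If $\langle\varphi_n\rangle$ is a boundary for which the series in* (1) *diverges, then $\xi_n\ge n\varphi_n^2$ infinitely often, with probability one.*

**Proof.** Constants in this proof depend only on $d$ and $K_2$. We may assume $\varphi_n\to\infty$, since a bounded $\varphi_n$ can be replaced by $\varphi_n\vee\sqrt{\log\log(n+2)}$. For $j\ge4$ set

$$x_j=\varphi_{4^j}^2/2,\qquad y_j=x_j^{d/2}e^{-x_j},\qquad\theta_j=j^{-1/2},$$

and let $\mathcal J=\{j;\ x_j\le2\log j\}$. We first show that

$$\sum_{j\in\mathcal J}\theta_j\wedge y_j=\infty. \tag{23}$$

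The sequence $y_j$ is eventually nonincreasing and, by condensation, is not summable. Suppose $\theta_j\wedge y_j$ were summable over all $j$. Being eventually nonincreasing, it would be $o(1/j)$, and so would equal $y_j$ for large $j$, a contradiction. For $j\notin\mathcal J$ we have $y_j\le Ke^{-3x_j/4}\le Kj^{-3/2}$. This proves (23).

*A solution of the Bessel heat equation.* Fix a large $j\in\mathcal J$ and write $\theta=\theta_j$. We use Kummer's function

$$\Phi(x)=\sum_{l=0}^\infty\phi_l\frac{x^l}{l!},\qquad\phi_0=1,\qquad\phi_{l+1}=\frac{l+\theta}{l+d/2}\,\phi_l .$$

It satisfies $x\Phi''+(d/2-x)\Phi'=\theta\Phi$. Since $\theta\le d/2$, the coefficients $\phi_l$ are nonincreasing. Hence, for $x\ge0$, we have $\Phi\ge1$ and $\Phi''\le\Phi'$, and $\Phi$ and all its derivatives lie between 0 and $e^x$. For $l\ge1$,

$$\phi_l\le2\theta\exp\Big\{-\Big(\frac d2-\theta\Big)\sum_{i=1}^{l-1}\frac1{i+d/2}\Big\}\le K\theta\,l^{\theta-d/2}.$$

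Split the series at $l=x/2$ and use the Poisson tail bound $\sum_{l\le x/2}x^l/l!\le e^{7x/8}$. This gives $\Phi(x)\le1+K\theta x^{\theta-d/2}e^x$ for $x\ge1$. As $(x_j+1)^{\theta_j}$ is bounded on $\mathcal J$, we obtain $\Phi(x_j+1)\le1+K\theta_j/y_j$, and so

$$\theta_j/\Phi(x_j+1)\ge K^{-1}(\theta_j\wedge y_j). \tag{24}$$

Set $F(t,\xi)=(2^j/t)^\theta\,\Phi(\xi/(2t))$. With subscripts denoting partial derivatives, the properties of $\Phi$ give

$$F_t+dF_\xi+2\xi F_{\xi\xi}=0,\qquad0\le F_{\xi\xi}\le F_\xi/(2t). \tag{25}$$

Suppose $n\ge2^j$ and $\xi_n<2nx_j$. Then $|\Delta|\le K\sqrt{n\log j}$. For large $j$, it follows that $\xi/(2t)\le x_j+1$ whenever $n\le t\le n+1$ and $\xi$ is between $\xi_n$ and $\xi_{n+1}$. On this rectangle, each partial derivative of $F$ of order $i\le3$ is at most $Kn^{-i}j^2(\log j)^3$ in absolute value. By Taylor's formula,

$$F(n+1,\xi_{n+1})-F(n,\xi_n)\ge F_t+F_\xi\Delta+\tfrac12F_{\xi\xi}\Delta^2-Kj^3n^{-3/2},$$

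with the derivatives evaluated at $\langle n,\xi_n\rangle$. By (22) and (25), the conditional expectation of the first three terms on the right is at least

$$r_n\big(F_\xi-\tfrac12K_2\sqrt{\xi_n}F_{\xi\xi}\big)-\tfrac12K_2\sqrt{\xi_n}F_{\xi\xi}.$$

The first summand is nonnegative for large $j$, by (25), and the second is at least $-Kj^3n^{-3/2}$. Thus

$$E(F(n+1,\xi_{n+1})|\mathbf F_n)\ge F(n,\xi_n)-Kj^3n^{-3/2}\quad\text{on }\{\xi_n<2nx_j\},\quad n\ge2^j. \tag{26}$$

*The first crossing.* Fix $n_0\ge1$ and let $T$ be the first $n\ge n_0$ with $\xi_n\ge n\varphi_n^2$. It suffices to prove that $\mathrm P\{T=\infty\}=0$.

Let $j\in\mathcal J$ be large and set $T'=T\wedge4^j$. On $\{T>2^j\}$ we have $\xi_n<2nx_j$ for $2^j\le n<T'$, and therefore $\xi_{T'}/(2T')\le x_j+1$. Also $F(2^j,\cdot)\ge1$, and the error terms in (26) have sum at most $Kj^32^{-j/2}\le1/2$. Summing (26) from $2^j$ up to the bounded stopping time $T'$ gives

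$$\tfrac12\mathrm P\{T>2^j\}\le\Phi(x_j+1)\,E\big[(2^j/T')^{\theta_j}\chi\{T>2^j\}\big].$$

By (24), it follows that

$$K^{-1}(\theta_j\wedge y_j)\,\mathrm P\{T=\infty\}\le2^{-\sqrt j}+E\big[\theta_j(2^j/T)^{\theta_j}\chi\{2^j<T\le4^j\}\big]. \tag{27}$$

Sum the variable under the last expectation over $j$. For a finite $T=2^h$, with $h$ real, only indices with $h/2\le j<h$ contribute, and these satisfy $h^{-1/2}\le\theta_j\le(2/h)^{1/2}$. If there are any such indices, then $h\ge1$ and the sum is at most

$$\frac{\sqrt{2/h}}{1-2^{-1/\sqrt h}}\le2\sqrt2 .$$

Hence the right-hand sides of (27) are summable over $j$. By (23), $\mathrm P\{T=\infty\}=0$.

### 4.3. Exactness of the test

**Theorem 4.2.** *Let $\tau>0$ and $d\ge1$. Consider the game $M_d$ with its losses multiplied by $\tau$, and $S=\{0\}$, so that $\langle\tau,d\rangle$ is admissible and $V=d\tau^2$. For every $\mathfrak S$-strategy $g$ there is an $\mathfrak N$-strategy $f$ under which $E\delta_n^2\ge V/n$ for all $n$ and, for every boundary that violates* (1),

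$$\mathrm P\{\sqrt n\,\delta_n\ge\tau\varphi_n\text{ infinitely often}\}=1 .$$

*Consequently, in this game $\inf_g\sup_fE\delta_n^2=V/n$ for every $n$. For a boundary $\langle\varphi_n\rangle$, $\mathfrak S$ has a strategy under which $\sqrt n\,\delta_n<\tau\varphi_n$ eventually, with probability one against every $f$, if and only if* (1) *holds.*

**Proof.** We may take $\tau=1$. Set $Z_n=X_1+\dots+X_n$ and $\xi_n=\|Z_n\|^2=n^2\delta_n^2$, and define $u_n$ as in Lemma 2.5. Then

$$\Delta=\xi_{n+1}-\xi_n=2\sqrt{\xi_n}\,(u_n,X_{n+1})+\|X_{n+1}\|^2 .$$

The losses are bounded, so the first condition in (22) holds. If $d=1$, then $r_n=0$ and $E(\Delta^2|\mathbf F_n)=4\xi_n+1$, and (22) holds for all strategies.

If $d>1$, let $f_n$ select the first of the four vectors $v$ that maximizes $u_n'A(g_n)v$, and denote the maximum by $w_n$. This choice is $\mathbf F_n$ measurable. The number $w_n$ is the largest absolute value of a component of $A(g_n)'u_n$, so $|u_n'A(g_n)u_n|\le\sqrt2\,w_n$. By (21),

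$$r_n=2\varepsilon_0\sqrt{\xi_n}\,w_n\ge0$$

and

$$E(\Delta^2|\mathbf F_n)\ge4\xi_n\big(1-\sqrt2\,|d-2|\,w_n\big)-K\sqrt{\xi_n}\ge4\xi_n-K\sqrt{\xi_n}\,(1+r_n),$$

with constants depending only on the game. Thus (22) holds again.

From $r_n\ge0$ we obtain $E\xi_n\ge nd$, and Lemma 4.1 gives the assertion about crossings. The last two statements follow by combining these facts with (8) and Theorem 2.4(i).

In particular, no strategy achieves (2) with $\varepsilon=0$ in this game.

### 4.4. Exactness of the norming condition

**Theorem 4.3.** *Let $b_n$ be positive numbers. Then $b_n\delta_n^2\to0$ a.u. for every game, every set $S$ with property BL and every BL($S$) strategy if and only if $\langle b_n\rangle$ is weakly norming.*

**Proof.** Sufficiency is Theorem 2.4(ii). For necessity, take $I=J=k=1$, $S=\{0\}$ and a standard normal loss $X$, and set $Z_n=X_1+\dots+X_n$. Suppose $\sum_j\exp(-2\varepsilon/\bar b_j)=\infty$ for some positive $\varepsilon$. Let $n_j$ attain the maximum in (7) and set

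$$\mathcal E_j=\{b_{n_j}\delta_{n_j}^2\ge\varepsilon\}=\{|Z_{n_j}|\ge(\varepsilon n_j/\bar b_j)^{1/2}\}.$$

The increment $Z_{n_j}-Z_{n_{j-2}}$ is centered normal, is independent of $\mathbf F_{n_{j-2}}$ and has variance at least $n_j/2$. By considering increments with the same sign as $Z_{n_{j-2}}$, we obtain

$$\mathrm P(\mathcal E_j|\mathbf F_{n_{j-2}})\ge\mathrm P\{X\ge(2\varepsilon/\bar b_j)^{1/2}\}\ge K^{-1}\exp(-2\varepsilon/\bar b_j).$$

These bounds have an infinite sum over the even $j$ or over the odd $j$. By Lévy's conditional form of the Borel–Cantelli lemma, infinitely many $\mathcal E_j$ occur with probability one. Hence $b_n\delta_n^2$ does not tend to 0.
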